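# One activated hyperplane can replace exponentially many corner cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

A generalized intersection cut is obtained by activating additional hyperplanes on a simplicial cone before intersecting its edges with the boundary of a convex set. We show that a single activation can save an exponential amount of work. For every large $n$ there is a mixed 0-1 program with $n$ variables, one of them continuous, and $n+1$ constraints besides the bounds, whose integrality gap is closed by one generalized intersection cut with one activated hyperplane. Yet every branch-and-cut proof of its exact optimal value that branches on variables and takes its cuts from corner polyhedra has $2^{\Omega(n)}$ nodes. This covers the recursive use of all standard and strengthened intersection cuts from lattice-free sets, and it is optimal up to the constant in the exponent. The same separation holds between $k$ and $k-1$ activated hyperplanes for every $k\le 2^{(n-1)^{1/10}}$.

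## 1 Introduction

We study mixed 0-1 programs of the form

$$\max\{y : (x,y)\in P,\ x\in\{0,1\}^p\}, \qquad \text{(MIP)}$$

where $P\subseteq[0,1]^p\times\mathbb R$ is a polytope. The number of variables is $n:=p+1$.

Any $n$ linearly independent constraints of $P$ define a displaced simplicial cone $C_1\supseteq P$. The convex hull of the points of $C_1$ with integral $x$ is Gomory's corner polyhedron [16], and we call its valid inequalities *corner cuts*. A convex set $S$ is *lattice-free* if no point of its interior has integral $x$. If the apex of $C_1$ is interior to such a set, the points where the extreme rays of $C_1$ leave $S$ determine a standard intersection cut [2]. These cuts are corner cuts. So are their strengthened versions, and all cuts that cut generating functions produce from any number of tableau rows.

Balas and Margot [5] proposed to *activate* further hyperplanes of $P$ first, that is, to intersect $C_1$ with the corresponding halfspaces. The edges of the resulting polyhedron $C$ meet $\operatorname{bd}S$ in points that yield *generalized intersection cuts*. Their aim was to reach in one step cuts that standard routines reach only recursively. This raises the question of how much recursion an activated hyperplane can replace.

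When $S$ is a split, one round of standard cuts from all bases already implies the generalized cuts [1, 6]. For other disjunctions one round may not suffice [1, 4], and Balas and Serra [7] found such cuts in benchmark instances. Kazachkov et al. [17] compared generalized and standard cuts experimentally. These results leave open the possibility that a few activations can always be replaced by a few standard cuts, especially if $S$ may change from cut to cut.

We show that this is false already for one activation. The generalized cut in our example comes from an optimal basis, one more hyperplane and $O(n^2)$ intersection points. Deriving it with corner cuts and branching on variables takes $2^{\Omega(n)}$ steps, while complete enumeration takes fewer than $2^n$. Each further activation, up to a superpolynomial number, gives another gap of the same kind.

Three features of the result should be noted. It concerns the exact derivation of the cut. It uses a continuous variable. Finally, it measures standard cuts from lattice-free sets, whereas [5] admits every convex set whose interior contains no feasible solution. Some restriction of this kind is unavoidable, since the halfspace cut off by any valid inequality is such a set.

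Exponential lower bounds on the number of cuts are known for Chvátal–Gomory cuts [19], for split cuts [12], for arbitrary sound inferences from two inequalities [15], and for Lovász–Schrijver cuts with squares [20]. A corner cut, however, may be any consequence of $n$ independent inequalities and integrality. For such inferences the counting argument of Chvátal, Cook and Hartmann [10] gives exponential bounds when the program itself has exponentially many constraints (see [13]). We know of no earlier superpolynomial bound for corner cuts on mixed 0-1 programs of polynomial size.

Our polytope is cut from a pyramid over a lattice-free set, an idea that goes back to Cook, Kannan and Schrijver [11] and Li and Richard [18]. Integer points on distinct facets were used by Dey [14] to bound split rank. The last step of our proof adapts the random restrictions used for resolution by Beame and Pitassi [9]. The main new ingredient is a lattice-free polytope with only $p+2$ facets in $\mathbb R^p$, no two of which can be merged on any large face of the cube.

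Section 2 defines the derivations we allow and states the main result, Theorem 2. Section 3 constructs a lattice-free simplex, and section 4 expresses its coordinates in 0-1 variables. Section 5 gives the program and its generalized intersection cut. Section 6 shows what happens when one hyperplane is missing, and section 7 deduces the lower bound.

## 2 Cuts from relaxations with few hyperplanes

By a *face* we mean a nonempty face $\sigma$ of $[0,1]^p$. It is obtained by fixing $\operatorname{codim}\sigma$ variables at 0 or 1, and the other variables are *free*.

**Definition.** *Let $Q\subseteq\sigma\times\mathbb R$ be a polytope. A linear inequality is a cut of order $N$ for $(\sigma,Q)$ if there is an intersection $R\supseteq Q$ of at most $N$ closed halfspaces such that the inequality holds at every $(x,y)\in R$ with $x\in\sigma\cap\{0,1\}^p$.*

The halfspaces need not be constraints of $Q$. Nothing is assumed about the size of the coefficients or the difficulty of verifying the cut. For pure 0-1 programs these are the $N$-dimensional knapsack cuts of [13].

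**Proposition 1.** *Corner cuts have order $n$, whether the basis is feasible or not. Generalized intersection cuts from a lattice-free set with $k$ activated hyperplanes have order $n+k$. Cuts from a disjunction of $N$ polyhedra covering $\{0,1\}^p\times\mathbb R$ have order $N$.*

*Proof.* In the first two cases take $R=C_1$ and $R=C$. In the third, Farkas' lemma gives for each term one inequality valid for $Q$ that, together with the term, either implies the cut or is infeasible. Let these inequalities define $R$. □

We use the usual model of branch-and-cut (see [8]).

**Definition.** *A branch-and-cut proof of $y\le0$ is a finite rooted tree whose nodes carry pairs $(\sigma,Q)$. The root carries $([0,1]^p,P)$. A node that is not a leaf has either one child, obtained by adding a cut to $Q$, or two children, obtained by fixing a free variable at 0 and at 1 in both $\sigma$ and $Q$. At every leaf, $Q\subseteq\{y\le0\}$. The proof has order $N$ if each cut has order $N$ for the node at which it is added.*

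Thus every cut may be reused throughout the subtree below it. A pure cutting plane proof is a tree without branchings.

**Theorem 2.** *Let $p$ be sufficiently large, $n=p+1$, and let $k$ be an integer with $1\le k\le 2^{p^{1/10}}$. There is an instance of (MIP) defined by $0\le x\le 1$, $y\ge0$ and $n+k$ further inequalities, with integer coefficients of $O(\log p\cdot\log(p+k))$ bits, that has the following properties.*

*(a) Its linear relaxation has value 1 and its optimal value is 0. The inequality $y\le0$ is a generalized intersection cut from a lattice-free set, obtained by activating $k$ hyperplanes on the cone of an optimal basis.*

*(b) Every branch-and-cut proof of $y\le0$ of order $n+k-1$ has at least $\frac14\exp(p/160000)$ nodes.*

By Proposition 1, part (b) applies to all generalized intersection cuts from lattice-free sets with fewer than $k$ activations, and to all disjunctions with fewer than $n+k$ terms. We single out the case $k=1$.

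**Corollary 3.** *For every large $n$ there is a mixed 0-1 program with $n$ variables, one of them continuous, for which a generalized intersection cut with one activated hyperplane takes $2^{\Omega(n)}$ steps to derive by corner cuts and branching on variables.*

## 3 A lattice-free simplex whose facets cannot be merged

Fix $p$ and $k$ as in Theorem 2. All asymptotic estimates are uniform in $k$. Put

$$M:=p+k,\qquad K:=p+5,\qquad d:=\lceil\log_2M\rceil+1 .$$

Let $t$ be the least integer such that $2^t\ge K^d$ and $m:=M-t-1$ is odd, and put $D:=t+1+2d$. Then $D=O(\log p\cdot\log M)$. For large $p$ we therefore have $m>0$ and $D\le p^{1/8}$.

Take a balanced binary tree with $m$ nodes, each having two children or none. Call the former nodes *upper* and the latter *terminal*. Attach a left and a right *leaf* to each terminal node. There are $m+1$ leaves, and each is at most $d$ arcs from the root.

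We work in $\mathbb R^M$, with coordinates $z_0,\dots,z_t$ and one coordinate $\pi_\nu$ for each upper or terminal node $\nu$. Let

$$b(z):=\sum_{j=1}^t2^{j-1}z_j .$$

The two arcs leaving $\nu$ are assigned affine functions as follows.

| | left arc | right arc |
|---|---|---|
| $\nu$ upper | $\pi_\nu$ | $1-\pi_\nu$ |
| $\nu$ terminal | $\pi_\nu+z_0+b(z)$ | $1-\pi_\nu+b(z)$ |

If the path from the root to a leaf $i$ carries the functions $a_1,\dots,a_r$ in this order, define

$$\ell_i:=\sum_{s=1}^rK^{r-s}a_s .$$

For $j=0,\dots,t$, define $\ell_j:=1-z_j$. Let $J$ consist of the leaves and the numbers $0,\dots,t$, so that

$$|J|=M+1=n+k .$$

Our simplex is $\Sigma:=\{\xi\in\mathbb R^M:\ell_i(\xi)\ge0,\ i\in J\}$.

**Proposition 4.** *For every $\xi\in\mathbb Z^M$ there is $i\in J$ with $\ell_i(\xi)\le0$. The only vector at which the linear parts of all the $\ell_i$ are nonnegative is 0.*

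*Proof.* Let $\xi=(z,\pi)$ be integral. If some $z_j\ge1$, then $\ell_j(\xi)\le0$. Otherwise $z\le0$. Descend from the root, going left if $\pi_\nu\le0$ and right if $\pi_\nu\ge1$. All arcs traversed have nonpositive values, so $\ell_i(\xi)\le0$ for the leaf reached.

Now suppose all linear parts are nonnegative at $(z,\pi)$. Then $z\le0$. Take any descent to a leaf that goes left only if $\pi_\nu\le0$ and right only if $\pi_\nu\ge0$. The linear parts of its arcs are nonpositive, hence all zero, and so $\pi$ vanishes along it. By induction on the depth, every path from the root to a leaf is such a descent. Thus $\pi=0$, and the left arc of a terminal node gives $z=0$. □

We associate a path with every $i\in J$: the path to $i$ if $i$ is a leaf, and the path to the leftmost leaf otherwise. Let $\nu(i)$ be the terminal node of this path. Let $I_i$ consist of all coordinates $z_j$ and the coordinates $\pi_\nu$ on the path. Then $|I_i\cup I_{i'}|\le D$ for all $i,i'\in J$.

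A *pattern* for $i$ is a vector $u\in\{-2,\dots,2\}^{I_i}$. A *completion* of $u$ is an integer vector in $[-p,p]^M$ that agrees with $u$ on $I_i$. The pattern is *feasible* if all its completions lie in $\Sigma$.

The *base pattern* $u^i$ gives each upper node of the path the value, 0 or 1, that makes its arc on the path vanish. Writing $e^j$ for a unit vector, its remaining entries are

$$(z,\pi_{\nu(i)})=\begin{cases}(0,0)& i\text{ a left leaf},\\ (0,1)& i\text{ a right leaf},\\ (e^j,0)& i=j\in\{0,\dots,t\}.\end{cases}$$

**Proposition 5.** *A pattern for $i$ is feasible in each of the following cases.*

*(i) It agrees with $u^i$ at the upper nodes, $z\in\{-1,0,1\}^{t+1}$, and both arcs leaving $\nu(i)$ have nonnegative values.*

*(ii) $z=(1,\dots,1)$.*

*Moreover, every completion of $u^i$ satisfies $\ell_i=0$ and $\ell_{i'}>0$ for all $i'\ne i$.*

*Proof.* In both cases $z\le1$, so only the leaves need checking.

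(i) For a child of $\nu(i)$, the function $\ell$ equals the value of the last arc, which is nonnegative. The right arc of $\nu(i)$ gives $b(z)\ge-3$, so at any completion every arc has value at least $-p-4=-(K-1)$. The path to any other leaf $i'$ begins with arcs of value 0 and departs from the path to $\nu(i)$ by an arc $a_s$ of value 1. Hence

$$\ell_{i'}\ge K^{r-s}-(K-1)(K^{r-s-1}+\dots+1)=1. \tag{1}$$

(ii) Here $b(z)=2^t-1$, so every leaf has $\ell\ge 2^t-1-p(K^{d-1}+\dots+1)\ge2^t-K^d\ge0$.

At $u^i$ the two arcs leaving $\nu(i)$ have values $(0,1)$ for a left leaf and $(1,0)$ for a right leaf. Both are positive for $i\in\{0,\dots,t\}$. Together with (1), this proves the last statement. □

**Definition.** *An affine function $\lambda$ on $\mathbb R^M$ supports $i$ if it depends only on the coordinates in $I_i$, is nonnegative at all feasible patterns for $i$, and vanishes at $u^i$.*

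**Theorem 6.** *If $\lambda$ supports $i$, $\lambda'$ supports $i'\ne i$, and $\lambda-\lambda'$ is constant, then $\lambda\equiv0$.*

*Proof.* Let $f_i$ be the linear part of the last arc of the path if $i$ is a leaf, and let $f_j:=-z_j$. The kernel of $f_i$ in the space of $(z,\pi_{\nu(i)})$ has dimension $t+1$. We exhibit a basis of this kernel consisting of vectors $\delta$ for which both $u^i+\delta$ and $u^i-\delta$ satisfy Proposition 5(i).

For $l=1,\dots,t$ put $w^l:=e^l-(e^0+\dots+e^{l-1})$, so that $w^l_0=-1$ and $b(w^l)=1$.

* For a left leaf take $(e^0,-1)$ and all $(w^l,0)$. Adding or subtracting one of them keeps the left arc at 0 and changes the right arc from 1 to 0 or 2.
* For a right leaf take $(e^0,0)$ and all $(w^l,1)$. The same holds with the two arcs interchanged.
* For $i=j$ take $(0,1)$, the vectors $(e^l,0)$ with $l<j$, and the vectors $(w^l+e^j,0)$ with $l>j$. Both arcs have value at least $\max\{1,2^{j-1}\}$ at $u^j$, so the vectors of the first two kinds keep them nonnegative. Subtracting a vector of the third kind gives $z=-w^l$, where both arcs vanish. Adding it gives $z=w^l+2e^j\in\{-1,0,1\}^{t+1}$, where both are positive.

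Since $\lambda(u^i)=0$ and $\lambda(u^i\pm\delta)\ge0$, the linear part of $\lambda$ vanishes on this kernel. So the terms of $\lambda$ in $z$ and in the terminal coordinates form a multiple of $f_i$. Applying this to $\lambda'$ shows that they also form a multiple of $f_{i'}$. No two of the forms $f_i$, $i\in J$, are proportional. Hence these terms are zero, and $\lambda$ depends only on the upper coordinates in $I_i$.

Replace $z$ by $(1,\dots,1)$ in $u^i$. The value of $\lambda$ is still 0, and by Proposition 5(ii) the pattern stays feasible when any upper coordinate is changed by $\pm1$. So the remaining coefficients vanish as well. □

## 4 Passing to 0-1 variables

We now express the $M$ coordinates as affine functions of $p$ binary variables. Any $D$ of these functions must be independently adjustable even after many variables have been fixed. For a matrix $A$, let $A_I$ be the submatrix with row set $I$, and let $A_{I,v}$ be its column $v$.

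**Proposition 7.** *For large $p$ there is a matrix $A\in\{0,1\}^{M\times p}$ of rank $p$ such that the following hold for every set $I$ of at most $D$ rows.*

*(i) For every $f\in I$ and every set $V$ of at least $0.8p$ columns, there is $\delta\in\{0,\pm1\}^p$ with $A_I\delta=e^f$ whose support lies in $V$ and has at most $D^2$ elements.*

*(ii) For every $\theta\in\mathbb R^I$ and every set $U$ of at most $p/16$ columns,*

$$\sum_{v\in U}|\theta A_{I,v}|\le\sum_{v\notin U}|\theta A_{I,v}| .$$

*Proof.* Choose the entries independently and uniformly. The first $p$ rows are independent modulo 2 with probability $\prod_{j=1}^p(1-2^{-j})>1/4$, and then $A$ has rank $p$. It suffices to show that (i) and (ii) fail with probability $o(1)$.

(i) Fix $I,f,V$ and expose the columns $A_{I,v}$, $v\in V$, one at a time. We maintain a set $B$ of kept columns, initially empty, and the set $\Gamma\subset\mathbb Z^I$ of their subset sums. A new column $a$ is kept if $|\Gamma\cup(\Gamma+a)|\ge\frac32|\Gamma|$. At all times

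$$(3/2)^{|B|}\le|\Gamma|\le(|B|+1)^D .$$

As $D$ is large, $|B|$ never reaches $D^2$. If $\Gamma$ ever meets $\Gamma+e^f$, the difference of the incidence vectors of two subsets of $B$ is the required $\delta$.

Suppose this has not happened yet. Condition on the earlier columns and on the entries of the next column outside row $f$. The two possible translates $\Gamma+a$ are disjoint, so one of them has at most half of its elements in $\Gamma$. Thus the column is kept with probability at least $1/2$.

The probability of failure is therefore at most that of obtaining fewer than $D^2$ heads in $|V|$ fair tosses, which is at most $(p+1)^{D^2}2^{-0.8p}$. There are at most $2^{0.73p}$ sets $V$ and $2^{o(p)}$ pairs $(I,f)$. The union bound gives $2^{-0.07p+o(p)}$.

(ii) Write $A_{fv}=(1+\varepsilon_{fv})/2$. By Hoeffding's inequality and $\log M=O(p^{1/10})$, with probability $1-o(1)$ we have

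$$\Big|\frac1p\sum_{v}\prod_{f\in F}\varepsilon_{fv}\Big|\le p^{-1/3}\quad\text{for every set } F \text{ of one to four rows}. \tag{2}$$

Let $\theta\neq0$ and write $Y_v:=\theta A_{I,v}=\gamma_0+\sum_{f\in I}\gamma_f\varepsilon_{fv}$. Scale $\theta$ so that $\gamma=(\gamma_0,(\gamma_f)_{f\in I})$ has Euclidean norm 1. With independent signs, this expression has second moment 1 and fourth moment at most 3. Expanding the powers and using (2), the averages over $v$ differ from these moments by at most $(D+1)^2p^{-1/3}=o(1)$.

Hölder's inequality now gives $\frac1p\sum_v|Y_v|\ge 3^{-1/2}-o(1)$. The Cauchy–Schwarz inequality gives $\frac1p\sum_{v\in U}|Y_v|\le\frac14+o(1)$. Since $3^{-1/2}>\frac12$, (ii) follows. □

Fix such a matrix and define $\varphi:\mathbb R^p\to\mathbb R^M$ by

$$\varphi(x):=Ax-\lfloor \tfrac12A\mathbf 1\rfloor .$$

It maps 0-1 points to integer points of $[-p,p]^M$.

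To *prepare* a vector $\delta\in\{0,\pm1\}^p$ supported on free variables means to fix $x_v=0$ where $\delta_v=1$ and $x_v=1$ where $\delta_v=-1$. If $x$ is a 0-1 point of the resulting face, then $x+\delta$ is a 0-1 point of the original face.

**Proposition 8.** *Let $\operatorname{codim}\sigma\le p/20$, $|I|\le D$ and $u\in\{-2,\dots,2\}^I$. Then $\sigma$ contains a 0-1 point $x$ with $\varphi_I(x)=u$.*

*Proof.* For each $f\in I$ choose $D+3$ vectors $\delta$ with $A_I\delta=e^f$ and $D+3$ with $A_I\delta=-e^f$. By repeated use of Proposition 7(i), they can be given disjoint supports among the free variables, since together they occupy only $O(D^4)=o(p)$ variables. Prepare all of them. This gives a face $\sigma'\subseteq\sigma$ whose set $U$ of fixed variables has at most $p/16$ elements.

For every $\theta$, Proposition 7(ii) yields

$$\min_{x\in\sigma'}\theta A_I(x-\tfrac12\mathbf 1)\le\tfrac12\sum_{v\in U}|\theta A_{I,v}|-\tfrac12\sum_{v\notin U}|\theta A_{I,v}|\le0 .$$

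By separation, the polytope $\{x\in\sigma':A_Ix=\frac12A_I\mathbf 1\}$ is nonempty. A vertex of it has at most $D$ fractional coordinates. Rounding them gives a 0-1 point of $\sigma'$ at which each entry of $\varphi_I$ is within $D+3$ of the corresponding entry of $u$. Adding suitable prepared vectors removes the difference. □

## 5 The program and its generalized intersection cut

Define

$$g_i:=\ell_i\circ\varphi\quad(i\in J),\qquad L:=\{x\in\mathbb R^p:g_i(x)\ge0,\ i\in J\},\qquad X:=L\cap\{0,1\}^p,$$

and write $X_\sigma:=X\cap\sigma$. A 0-1 point has *type $i$* if $\varphi_{I_i}(x)=u^i$. By Proposition 5, such a point belongs to $X$, and $g_i$ is the only one of the functions $g_{i'}$ that vanishes there. By Proposition 8, every face of codimension at most $p/20$ contains points of all types.

Let $x^0$ be the midpoint of two points of different types. Then each $g_i(x^0)$ is a positive multiple of $1/2$. Put

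$$C:=\{(x,y): g_i(x^0)\,y\le g_i(x),\ i\in J\},\qquad P:=\{(x,y)\in C:0\le x\le1,\ y\ge0\}. \tag{3}$$

After multiplication by 2, the $n+k$ inequalities of $C$ have integer coefficients of $O(t)$ bits, as Theorem 2 requires. Each defines a facet of $P$. Indeed, near a point of type $i$ there are interior points of the cube at which $g_i(x)/g_i(x^0)$ is positive and strictly smaller than all the other such ratios.

*Proof of Theorem 2(a).* Let $S:=L\times\mathbb R$. No $g_i$ is constant, so the interior of $S$ is the set where all $g_i$ are positive. By Proposition 4, $S$ is lattice-free and the feasible set of (MIP) is $X\times\{0\}$. The optimal value is therefore 0.

All inequalities of $C$ are tight at $v^1:=(x^0,1)\in P\cap\operatorname{int}S$. If $(x,y)\in C$ and $y\ge1$, then $g_i(x)\ge g_i(x^0)$ for all $i$. Proposition 4 gives $A(x-x^0)=0$, so $x=x^0$ and $y=1$. Thus $v^1$ is the unique maximizer of $y$ over $C$, and hence over $P$. Some $n$ inequalities of $C$ form an optimal basis, with cone $C_1$, and $C$ arises from $C_1$ by activating the other $k$.

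The value of $y$ decreases along each extreme ray of $C$. Some inequality is tight along the ray, so $y=\min_i g_i(x)/g_i(x^0)$ there. The ray therefore meets $\operatorname{bd}S$ exactly where $y=0$. The intersection points are the vertices of $L\times\{0\}$, and they affinely span the hyperplane $y=0$. The generalized intersection cut through them that cuts off $v^1$ is $y\le0$. □

For $k=1$ there are only $O(n^2)$ intersection points [5, Theorem 1]. In (3) the activated hyperplanes pass through the apex, which is the degenerate case of [5]. This is inessential. Halving the coefficient of $y$ in these $k$ inequalities makes them strict at $v^1$ and leaves the intersection points unchanged. The proof of part (b) uses only that the coefficients of $y$ are positive.

## 6 Covering the feasible points with too few hyperplanes

Every point of $X$ is a zero of one of the $n+k$ functions $g_i$. The set $X$ can also be covered by the zeros of fewer nonnegative functions, for instance $x_1$ and $1-x_1$. We show that every smaller cover must use a function of this second kind. A *literal* is a function $x_v$ or $1-x_v$.

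**Theorem 9.** *Let $\operatorname{codim}\sigma\le p/50$ and $N\le n+k-1$. Let $h_1,\dots,h_N$ be affine functions that are nonnegative on $X_\sigma$, and suppose every point of $X_\sigma$ is a zero of one of them. Then some $h_r$ coincides on $\sigma$ with a positive combination, possibly empty, of literals of at most $p/100$ distinct free variables.*

*Proof.* Call an affine function $h$ *$i$-regular* if on $\sigma$ it can be written as

$$h=\lambda\circ\varphi+\sum_{v\in U}c_v\tilde x_v . \tag{4}$$

Here $\lambda$ is affine and depends only on the coordinates in $I_i$, $U$ is a set of at most $p/100$ free variables of $\sigma$, $\tilde x_v$ is a literal of $x_v$, and $c_v>0$. The sign condition is no restriction, as constants can be absorbed into $\lambda$.

*Step 1. For each $i\in J$ there is a point $x^i\in\sigma$ of type $i$ at which every $h_r$ that is not $i$-regular is positive.*

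Put $I:=I_i$. Starting with $\sigma':=\sigma$, we shrink $\sigma'$ in stages, each of which disposes of some of the irregular functions. Throughout, $\sigma'$ will fix at most $p/1000$ more variables than $\sigma$.

At the start of a stage, use Proposition 7(i) to choose vectors $\delta^f$, $f\in I$, with $A_I\delta^f=e^f$ and with disjoint supports among the free variables of $\sigma'$. They occupy at most $D^3$ variables. Call the other free variables of $\sigma'$ *eligible*. For eligible $v$ put

$$\kappa^v:=e^v-\sum_{f\in I}A_{fv}\delta^f .$$

Then $\kappa^v\in\{0,\pm1\}^p$ and $A_I\kappa^v=0$.

Let $h$ be irregular, with linear part $\bar h$. The number $\bar h(\kappa^v)$ is the coefficient of $x_v$ in

$$h-\sum_{f\in I}\bar h(\delta^f)\varphi_f .$$

By irregularity, more than $p/100$ free variables of $\sigma$ have a nonzero coefficient in this function. At least $p/100-p/1000-D^3\ge p/200$ of them are eligible. So if $\kappa=\pm\kappa^v$, with the sign and the eligible variable chosen uniformly, then $\bar h(\kappa)<0$ with probability at least $1/400$.

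Consequently some $\kappa$ satisfies $\bar h(\kappa)<0$ for at least a fraction $1/400$ of the irregular functions not yet disposed of. Prepare this $\kappa$. If $x$ is a point of type $i$ in the new face, then $x+\kappa$ is a point of type $i$ in $\sigma$. Each of these functions therefore satisfies

$$h(x)>h(x+\kappa)\ge0,$$

and is disposed of.

After $O(\log M)$ stages no irregular function is left. These stages fix $O(D^3\log M)=o(p)$ variables, so the bound $p/1000$ is respected. By Proposition 8 the final face contains a point $x^i$ of type $i$.

*Step 2. For each $i\in J$ some $h_r$ has a representation (4) in which $\lambda$ supports $i$.*

Choose $h_r$ with $h_r(x^i)=0$. By Step 1 it is $i$-regular. Let $\lambda_i$ and $U_i$ be as in (4). The literals in (4) all vanish on a face $\tau\subseteq\sigma$ of codimension at most $3p/100$.

By Proposition 8, every feasible pattern $u$ for $i$ equals $\varphi_{I_i}(x)$ for some 0-1 point $x\in\tau$. Feasibility of $u$ gives $x\in X_\sigma$, so $\lambda_i(u)=h_r(x)\ge0$. On the other hand, $\lambda_i(u^i)\le h_r(x^i)=0$. Thus $\lambda_i$ supports $i$.

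*Step 3.* Since $N<|J|$, two distinct indices $i,i'$ receive the same function $h_r$ in Step 2. On $\sigma$, the function $(\lambda_i-\lambda_{i'})\circ\varphi$ then depends only on the variables in $U_i\cup U_{i'}$.

Apply Proposition 7(i) with $I=I_i\cup I_{i'}$ and with $V$ the set of all other free variables of $\sigma$, of which there are at least $0.96p$. For each $f\in I$ we obtain a direction supported in $V$ that changes coordinate $f$ of $\varphi_I$ and no other. Hence every linear coefficient of $\lambda_i-\lambda_{i'}$ is zero. By Theorem 6, $\lambda_i\equiv0$, and (4) is the desired expression for $h_r$. □

**Corollary 10.** *If $\operatorname{codim}\sigma\le p/50$, an affine function that vanishes on $X_\sigma$ vanishes on $\sigma$.*

*Proof.* Apply Theorem 9 with $N=1$. By Proposition 8, any literal of a free variable equals 1 at some point of $X_\sigma$. So the combination must be empty. □

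## 7 The cost of recursion

Consider a branch-and-cut proof of $y\le0$ of order $n+k-1$ for the polytope (3). Cuts remove no feasible solutions, so every node $(\sigma,Q)$ satisfies

$$X_\sigma\times\{0\}\subseteq Q. \tag{5}$$

Call a cut added at a node with face $\sigma$ *decisive* if it can be scaled to the form $y\le h(x)$, where $h$ vanishes on some face $\tau\subseteq\sigma$ of codimension at most $p/50$.

In that case the restriction of $h$ to $\sigma$ depends only on variables fixed in $\tau$. By Proposition 8, every 0-1 assignment to these variables that is consistent with $\sigma$ extends to a point of $X_\sigma$, where $h\ge0$ by (5). So $h\ge0$ on all of $\sigma$. It follows that $\{x\in\sigma:h(x)=0\}$ is a face, which we call the *face of the cut*.

**Proposition 11.** *Let $(\sigma,Q)$ be a node and let $\tau\subseteq\sigma$ be a face of codimension at most $p/50$. If $Q$ has no point with $x\in\tau$ and $y>0$, then one of the cuts defining $Q$ is decisive and its face contains $\tau$.*

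*Proof.* Let $\bar x$ be the average of the points of $X_\tau$. Then $(\bar x,0)\in Q$ by (5), while $(\bar x,y)\notin Q$ for all $y>0$. So one of the finitely many constraints of $Q$ has the form $y\le h(x)$ with $h(\bar x)=0$.

Since $h\ge0$ on $X_\tau$, it vanishes on $X_\tau$, and by Corollary 10 it vanishes on $\tau$. The constraint does not belong to (3), because $\tau$ contains points of all types. It is therefore a cut with the stated properties. □

*Proof of Theorem 2(b).* Suppose the proof has $T<\frac14\exp(p/160000)$ nodes. Let $\mathcal F$ consist of the faces of its nodes and the faces of its decisive cuts, so that $|\mathcal F|\le2T$.

Form a random face $\rho$ by fixing each variable independently with probability $1/400$, at a uniformly chosen value. By Markov's inequality, $\operatorname{codim}\rho\le p/200$ with probability at least $1/2$. A given face of codimension at least $p/200$ meets $\rho$ with probability at most

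$$(1-1/800)^{p/200}\le\exp(-p/160000).$$

Hence we can fix $\rho$ so that $\rho$, and every member of $\mathcal F$ that meets $\rho$, has codimension at most $p/200$.

Follow the tree from the root to a leaf, always moving to a child whose face meets $\rho$. Proposition 11 applies to the face of this leaf. So the path contains a decisive cut whose face meets $\rho$. Let $y\le h(x)$ be the first such cut and let $\omega$ be its face. Then $\tau:=\omega\cap\rho$ is a face of codimension at most $p/100$.

Let $(\sigma,Q)$ be the node at which this cut is added, and let $R\supseteq Q$ be the intersection of at most $n+k-1$ halfspaces from which it is derived. Write those inequalities of $R$ that bound $y$ from above as

$$y\le h_r(x),\qquad r=1,\dots,N .$$

Take any $x\in X_\tau$. By (5), $(x,0)\in R$, so all $h_r(x)\ge0$. For $y>0$ the point $(x,y)$ violates the cut, and since $x$ is a 0-1 point of $\sigma$, it lies outside $R$. Letting $y$ tend to 0 shows that some $h_r(x)=0$.

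Theorem 9 thus applies on $\tau$. It shows that some $h_r$ vanishes on a face $\tau'\subseteq\tau$ of codimension at most $p/50$. As $y\le h_r(x)$ is valid for $Q$, there is no point of $Q$ with $x\in\tau'$ and $y>0$. By Proposition 11, an earlier cut on the path is decisive and its face contains $\tau'$. This face meets $\rho$, because $\tau'\subseteq\rho$, which contradicts the choice of the first cut. □

The argument uses the validity of a cut only at points of $R$ with $x\in X_\sigma$. The bound therefore persists if the cut generator is given the set $X$ for free. In particular it holds for intersection cuts, with fewer than $k$ activations, from every convex set whose interior avoids $X\times\mathbb R$.

The restriction to branching on variables cannot be dropped. Branching on the split disjunctions defined by the coordinates of $\varphi$, as in the proof of Proposition 4, establishes $y\le0$ with $n+k$ leaves.

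The bound on the number of cuts also bounds the depth of the recursion, by the argument of [10]. By a *round* we mean the addition of any finite number of cuts, all generated for the same polytope.

**Corollary 12.** *For the instance of Theorem 2, the least number of rounds of cuts of order $n+k-1$ that yields $y\le0$, without branching, is $\Theta(n/\log(n+k))$.*

*Proof.* An inequality valid for a nonempty polytope in $\mathbb R^n$ is implied by at most $n$ of its constraints. So each cut needs at most $n(n+k-1)$ constraints present before its round. Tracing these dependencies back from $y\le0$ turns $r$ rounds into a proof of order $n+k-1$ with at most $(n(n+k))^r$ cuts. Theorem 2(b) now gives the lower bound.

For the upper bound, Proposition 1 allows one round to impose integrality on $\lfloor\log_2(n+k-1)\rfloor$ variables and take the convex hull. By sequential convexification [3], doing this for successive groups of the 0-1 variables produces the convex hull of the feasible set. □

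\*

We have shown that the advantage sought by activating hyperplanes can be exponential, and that it appears with the very first hyperplane. On the programs constructed here, the full corner polyhedra of all bases, used recursively and together with branching on variables, need exponentially many steps to reproduce one generalized intersection cut. The instances come from a random matrix, and the bound concerns the exact inequality $y\le0$. It says nothing about the cost of proving $y\le\epsilon$ for a given $\epsilon>0$, or about how often such gaps occur in applications.
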